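# Nonconvex optimization in steep analytic valleys: sharp bounds for curvilinear searches with several directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how the number of directions combined in a curvilinear search governs the cost of descending a steep curved valley. We assume that a local analytic change of variables of bounded curvature, unknown to the algorithm, turns the objective into an arbitrary quadratic plus an analytic term with bounded third derivative. Let $\kappa$ bound the second and third derivatives in the original variables. Consider methods whose search paths never rise above their starting value and achieve a fraction of the Cauchy decrease. For a fixed tolerance $\varepsilon$, and bounded initial gradient and optimality gap, we prove that the optimal worst-case number of searches with $m$ directions is of order $\kappa^{1/(2m+1)}$, uniformly in $m$.

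The upper bound is attained, in exact arithmetic and with known constants, by bending a modified Newton or negative curvature direction into a polynomial curve. With $O(\log(\kappa/\varepsilon))$ directions, the algorithm reaches an approximate second-order critical point in $O(\varepsilon^{-3/2})$ Hessian evaluations and factorizations, independently of $\kappa$. For fixed $\varepsilon$ it then uses $O(\log\kappa)$ gradients. This is optimal among deterministic second-order methods that evaluate derivatives only in the initial level set.

*Keywords:* Newton's method; Curvilinear search; Negative curvature; Worst-case complexity

## 1. Introduction

We study descent methods for the problem

$$\min_x f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is three times continuously differentiable and possibly nonconvex. We write $g=\nabla f$ and $H=\nabla^2 f$.

McCormick [12] and Moré and Sorensen [14] proposed searching along a curve that combines a Newton-type direction with a direction of negative curvature. Gould et al. [7] select just one of the two. Olivares, Moguerza and Prieto [17] analyze curves $x+\phi_1(\alpha)s+\phi_2(\alpha)d$ with general weights, and choose between a line and a curve in each iteration. These works compare the alternatives by experiment. They leave open how much a curve can gain over a line, and whether two directions are enough.

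The experiments in [17] suggest where to look. None of the four methods tested there solves MARATOSB, a penalty function in two variables, within 300 iterations. Its graph is a steep curved valley. In such a valley all the usual Lipschitz constants are of the order of the steepness $\kappa$, and the standard bounds are polynomial in $\kappa$.

For instance, cubic regularization [16] needs $O(\kappa^{1/2}\varepsilon^{-3/2})$ iterations to reach $\|g\|\le\varepsilon$; see [8] for the resulting analysis of penalty methods. Tensor methods of order $q$ need $O(\kappa^{1/q}\varepsilon^{-(q+1)/q})$ iterations [2], but each one requires the approximate minimization of a multivariate polynomial with the same steep valley. He and Zhang [11] have recently matched the third-order rate, up to logarithms, using only Hessians.

Our aim is to find the exact value of each additional direction. Under assumptions A1–A3 of Section 2, with $\Delta$ a bound on the initial optimality gap, we prove the following.

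- A descent algorithm whose search curves combine $m$ directions terminates in
$$O\Big(\Delta\varepsilon^{-3/2}+\frac{\Delta}{\varepsilon}\Big(\frac{\kappa}{\varepsilon}\Big)^{1/(2m+1)}\Big) \tag{2}$$
iterations, plus a doubly logarithmic term in $\|g(x_0)\|/\varepsilon$ (Theorem 1). The constant is absolute, so logarithmically many directions remove $\kappa$ from the bound.
- When $\kappa$ is large relative to $m$ and $\Delta$, the second term in (2) is necessary for searches that stay below their starting value and achieve a fraction of the Cauchy decrease (Theorem 2). This holds for arbitrary directions and weights, even if they are chosen with complete knowledge of $f$. Thus lines cost $\kappa^{1/3}$, the best pairs of directions cost $\kappa^{1/5}$, and no fixed number of directions removes the dependence.
- Deterministic second-order methods that evaluate derivatives only in the initial level set need $\Omega(\log\kappa)$ evaluations, whatever their steps (Theorem 3). Our algorithm attains this order for fixed $\varepsilon$ and $\Delta$ and bounded $\|g(x_0)\|$.

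The closest earlier work concerns nonlinear least squares, where the residual vector is available. Geodesic acceleration [18] adds a second-order correction to the step, and Brooks [3] derives corrections of any order $m$. For a valley with $\kappa$ of order $K^2$, he gives a heuristic count of $K^{1/(m+1)}$ steps. He measures the exponents $0.660$, $0.392$, $0.265$, $0.203$ for $m=1,\dots,4$, and notes the discrepancy at low orders. The corresponding exponents in (2) are $0.667$, $0.400$, $0.286$, $0.222$. Our algorithm needs only the scalar objective and its derivatives.

Several ingredients are borrowed. Computing a power series for a path from one factorization is standard in continuation and interior point methods [4,13]. Alternating gradient-regularized Newton steps with negative curvature steps appears in [9], and unknown changes of variables appear in hidden convexity [6]. The lower bounds use the idea of counting the pieces needed to follow a thin tube [1], and the resisting oracle of [15]. The main new estimate is that a suitable search curve has a radius of convergence that does not shrink with the norm of the Hessian.

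Section 2 gives the assumptions and the directions. Sections 3 and 4 analyze the two searches that form an iteration, and Section 5 states the algorithm and its complexity. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Basic definitions and search directions

Norms are Euclidean, Hermitian on $\mathbb C^n$, or the induced multilinear operator norms. Transposes are taken without conjugation. We assume the following.

**A1.** The level set $\mathscr L=\{x:f(x)\le f(x_0)\}$ is compact, and $f(x_0)-\min f\le\Delta$.

**A2.** For each $x\in\mathscr L$ there are holomorphic maps $e$ and $\phi$ from the open unit ball of $\mathbb C^n$ to $\mathbb C^n$ and $\mathbb C$, real for real arguments, such that
$$f(x+e(y))=\phi(y)\ \text{ for real } y,\qquad e(0)=0,\quad e'(0)=I,\quad \|e''\|\le1,\quad \|\phi'''\|\le1 .$$

**A3.** A constant $\kappa\ge1$ bounds $\|\nabla^2f\|$ and $\|\nabla^3f\|$ at all points within distance one of $\mathscr L$.

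Assumption A2 places no restriction on $\nabla^2\phi(0)$, whose eigenvalues may be spread over any number of scales. The maps $e$ and $\phi$ are used only in the analysis. The unit constants are a choice of scale: if the representation holds on a ball of radius $\rho$ with $\|e''\|\le1/\rho$ and $\|\phi'''\|\le L$, then $f(\rho x)/(L\rho^3)$ satisfies A2.

The following family includes Rosenbrock's function, quadratic penalty functions with regular constraints, and weighted sums of squares of regular systems of equations.

**Proposition 1.** *Let $f(x)=h(x)+\frac12\|Wc(x)\|^2$, with $h$ and $c$ real analytic. Suppose that $\mathscr L$ lies in a compact set $X$ on which $c'$ has full row rank. Then A2 holds after a scaling that depends on $h$, $c$ and $X$, but not on the matrix $W$.*

**Proof.** For $x\in X$, let $J=c'(x)$, let $J^+$ be its pseudoinverse, and put
$$\chi(v)=v+J^{+}\big(c(x+v)-c(x)-Jv\big).$$
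Then $\chi(0)=0$, $\chi'(0)=I$ and $c(x+v)=c(x)+J\chi(v)$. By compactness, $\chi$ and $h(x+\cdot)$ are holomorphic and bounded on a complex ball, uniformly in $x$. By the inverse function theorem, so are $e=\chi^{-1}$ and $h(x+e(\cdot))$ on a smaller ball. Now
$$f(x+e(y))=h(x+e(y))+\tfrac12\|W(c(x)+Jy)\|^2,$$
and the last term is quadratic. Cauchy's estimates give $\rho$ and $L$ independent of $x$ and $W$. □

Fix a tolerance $\varepsilon\in(0,1]$ and an integer $m\ge1$, and define
$$r=10^{-5}\min\big\{\varepsilon^{1/2},\,(\varepsilon/\kappa)^{1/(2m+1)}\big\},\qquad \theta=100r\le10^{-3}. \tag{3}$$
Until Section 5 we consider a single point $x\in\mathscr L$, and abbreviate $g=g(x)$ and $H=H(x)$.

### 2.1. Computing the first direction

Let $G=\max\{\|g\|,\varepsilon\}$. A direction $p$ and a number $\mu$ are selected as follows.

- If $\lambda_{\min}(H)<-G/r$, let $\mu=-\lambda_{\min}(H)$. Let $p$ be a corresponding eigenvector with $\|p\|=r$ and $g^Tp\le0$.
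- Otherwise, if $\|g\|>\varepsilon$, let $\mu=2G/r$ and $p=-(H+\mu I)^{-1}g$.
- Otherwise, stop.

Write $\sigma=\|p\|$. In both the negative curvature case and the Newton case, direct substitution gives
$$H\succeq-\mu I,\quad G\le\mu r,\quad 0<\sigma\le r,\quad \|g+Hp\|\le2\mu\sigma, \tag{4}$$
as well as $g^Tp\le0$ and $p^THp\le-g^Tp-\mu\sigma^2$. Hence
$$\alpha g^Tp+\tfrac12\alpha^2p^THp\le\tfrac12\alpha g^Tp-\tfrac12\mu\alpha^2\sigma^2,\qquad 0\le\alpha\le1. \tag{5}$$

### 2.2. Computing the remaining directions

Let $\nu=4\mu+1$, $B=H+\nu I\succeq I$ and $b=Bp$. From (3) and (4),
$$\|b\|\le2\nu r,\qquad r\le10^{-10}\mu,\qquad \nu\theta\le\mu/200,\qquad \kappa\theta^{2m}\le10^{-11}\mu. \tag{6}$$
The second inequality uses $r^2\le10^{-10}\varepsilon\le10^{-10}\mu r$. The last uses $\kappa\theta^{2m}\le10^{-6m-5}\varepsilon/r$.

Define a curve $u(\alpha)=\sum_{j\ge1}a_j\alpha^j$ by
$$g(x+u(\alpha))+\nu u(\alpha)=g+\alpha b. \tag{7}$$
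By A2, $f$ is analytic near $x$, so the implicit function theorem determines $u$ near zero. Let $u_l$ be its Taylor polynomial of degree $l$. Comparing coefficients gives
$$a_1=p,\qquad Ba_j=-[\alpha^j]\,g(x+u_{j-1}(\alpha))\quad(j\ge2), \tag{8}$$
where $[\alpha^j]$ denotes the coefficient of $\alpha^j$. All these systems share one factorization. Their right-hand sides can be obtained by univariate Taylor arithmetic [10], without forming tensors, or approximated from gradients as in Lemma 3.

A *search curve* is a polynomial
$$v(\alpha)=\alpha p+\sum_{j=2}^m\tilde a_j\alpha^j\qquad\text{with}\qquad\sum_{j=2}^m\|\tilde a_j-a_j\|\le\sigma^2\theta^m. \tag{9}$$

## 3. The curvilinear search

The right-hand sides in (8) involve derivatives of size $\kappa$. The first lemma shows that the coefficients nevertheless decay at a rate determined by $r$ alone.

**Lemma 1.** *The curve $u$ is holomorphic for $|\alpha|<1/\theta$. In that disc it satisfies $\|u(\alpha)\|\le3|\alpha|\sigma$, and it solves (7) for real $\alpha$. For $j\ge2$,*
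$$\|a_j\|\le3\sigma\theta^{j-1},\qquad |b^Ta_j|\le\nu\sigma^2\theta^{j-1},\qquad |g^Ta_j|\le4\nu\sigma^2\theta^{j-1}. \tag{10}$$
*Moreover, $\bar x=x+u(1)$ satisfies*
$$\|g(\bar x)\|\le3\mu\sigma,\qquad H(\bar x)\succeq-2\mu I. \tag{11}$$

**Proof.** Take $e$ and $\phi$ from A2, so that $\|e'(y)-I\|\le\|y\|$ and $\|e(y)-y\|\le\frac12\|y\|^2$. For real $y$ and $x'=x+e(y)$, the chain rule gives
$$\nabla\phi(y)=e'(y)^Tg(x'),\qquad \|\nabla^2\phi(y)-e'(y)^TH(x')e'(y)\|\le\|g(x')\|. \tag{12}$$
Let $A=\nabla^2\phi(0)$. Then $\|A-H\|\le\mu r$, and so $A+\nu I\succeq\frac\nu2I$. The vector $q=(A+\nu I)^{-1}b$ satisfies $q-p=(A+\nu I)^{-1}(H-A)p$. Hence $\|q\|\le1.01\sigma$.

Substitute $u=e(y)$ in (7) and multiply by the invertible matrix $e'(y)^T$. The result is equivalent to
$$y=\alpha q+(A+\nu I)^{-1}N(y,\alpha), \tag{13}$$
where
$$N(y,\alpha)=(e'(y)^T-I)(g+\alpha b)-\nu\big(e'(y)^Te(y)-y\big)-\big(\nabla\phi(y)-g-Ay\big).$$
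The map $N$ is holomorphic, and $N(0,\alpha)=0$. For complex arguments with $\|y\|\le1/25$ and $|\alpha|<1/\theta$,
$$\begin{aligned}\|D_yN\|&\le\|g\|+|\alpha|\|b\|+\nu\big(\|e(y)\|+\|e'(y)^Te'(y)-I\|\big)+\|y\|\\&\le\nu\big(r/4+1/50+5\|y\|\big)\le\nu/4 .\end{aligned}$$

The right-hand side of (13) is therefore a contraction with constant $1/2$. It maps the ball $\|y\|\le1/25$ into itself, because $|\alpha|\|q\|\le0.0101$. Its iterates from zero converge uniformly in $\alpha$. Thus the fixed point $y(\alpha)$ is holomorphic, and real for real $\alpha$. It satisfies $\|y(\alpha)\|\le2.02|\alpha|\sigma$, so $u=e(y(\alpha))$ satisfies $\|u\|\le3|\alpha|\sigma$. Cauchy's estimate for $u(\alpha)/\alpha$ gives the first bound in (10).

By (13) and the symmetry of $A$,
$$|b^T(u-\alpha q)|=|b^T(e(y)-y)+q^TN|\le\nu r\|y\|^2+\tfrac\nu4\|q\|\|y\|\le\nu|\alpha|\sigma^2 .$$
Cauchy's estimate now gives the second bound. The third follows from $g=-b+(\nu-\mu)p$ in the Newton case, and from $\|g\|\le\mu\sigma$ in the negative curvature case. In particular,
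$$\|u(\alpha)-u_l(\alpha)\|\le3.01\,\sigma\theta^l\alpha^{l+1},\qquad l\ge1,\quad 0\le\alpha\le1. \tag{14}$$

Finally, (7) gives $g(\bar x)=g+Hp-\nu(u(1)-p)$. Its norm is at most $3\mu\sigma$ by (4), (6) and (14). At $y=y(1)$ we have $\|y\|\le3r$, and (12) yields
$$e'(y)^TH(\bar x)e'(y)\succeq H-(\|g\|+\|y\|+\|g(\bar x)\|)I\succeq-1.01\mu I .$$
Since $\|e'(y)^{-1}\|\le(1-3r)^{-1}$, this proves (11). □

**Lemma 2.** *Let $l\ge1$ and $\alpha\in[0,1]$, and let $v\in\mathbb R^n$ satisfy $\|v-u_l(\alpha)\|\le\alpha^2\sigma^2$. Then*
$$f(x+v)\le f(x)+\tfrac12\alpha g^Tp-\tfrac38\mu\alpha^2\sigma^2+\tfrac12\kappa\|v-u(\alpha)\|^2 .$$

**Proof.** Write $u=u(\alpha)$ and $E=\nu\theta\alpha^2\sigma^2$. Integrating the gradient given by (7) along the curve,
$$f(x+u)-f(x)=g^Tu+\int_0^\alpha t\,b^Tu'(t)\,dt-\tfrac12\nu\|u\|^2 .$$
If the curve is replaced by its linear part, the right-hand side becomes $\alpha g^Tp+\frac12\alpha^2p^THp$. By (10) and (14), the three terms change by at most $4.01E$, $1.01E$ and $3.02E$, respectively.

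The vector $g(x+u)=g+\alpha b-\nu u$ has norm at most $6\nu r\le\nu\theta$. By (10), its inner product with $a_j$, $j\ge2$, has modulus at most $14\nu\sigma^2\theta^{j-1}$. Splitting $v-u$ as $(u_l(\alpha)-u)+(v-u_l(\alpha))$, we obtain
$$|g(x+u)^T(v-u)|\le15E+E .$$
The segment from $x+u$ to $x+v$ lies within distance one of $x$. Hence A3 gives
$$f(x+v)\le f(x)+\alpha g^Tp+\tfrac12\alpha^2p^THp+25E+\tfrac12\kappa\|v-u\|^2 .$$
The result follows from (5) and $25E\le\mu\alpha^2\sigma^2/8$. □

The constant $\kappa$ multiplies only the square of the truncation error. This is the origin of the exponent $1/(2m+1)$.

**Corollary 1.** *Every search curve satisfies, for $0\le\alpha\le1$,*
$$\|v(\alpha)-u(\alpha)\|\le4\sigma\theta^m\alpha^2,\qquad f(x+v(\alpha))\le f(x)+\tfrac12\alpha g^Tp-\tfrac14\mu\alpha^2\sigma^2. \tag{15}$$

**Proof.** The first inequality follows from (9) and (14). For the second, apply Lemma 2 with $l=m$ and use the last bound in (6). □

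Thus the unit steplength is always acceptable. We next show that, in exact arithmetic, each additional direction costs one gradient. Let
$$\eta=\frac{\sigma\theta^m}{2\kappa},\qquad \eta_j=\eta^{3^{m-j}},\qquad \tilde a_1=p,$$
and for $j=2,\dots,m$ put
$$v_j=\sum_{i<j}\tilde a_i\eta_j^{\,i},\qquad \tilde a_j=\eta_j^{-j}B^{-1}\big(g+\eta_jb-g(x+v_j)-\nu v_j\big). \tag{16}$$

**Lemma 3.** *The vectors (16) satisfy (9), and $f(x+v_j)\le f(x)$ for every $j$.*

**Proof.** We show by induction that $\|\tilde a_j-a_j\|\le\kappa\sigma\eta_j$. This implies (9), since $\sum_j\eta_j\le2\eta$.

Let $t=\eta_j$. By the induction hypothesis,
$$\|v_j-u_{j-1}(t)\|\le\kappa\sigma t^j\sum_{l\ge1}t^{3^l-l}\le2\kappa\sigma t^{j+2}\le\tfrac14\sigma t^{j+1}.$$
Together with (14), this gives $u(t)-v_j=t^j(a_j+\xi)$ with $\|\xi\|\le\sigma t/2$. In particular $\|u(t)-v_j\|\le\sigma t^j$, and both $u(t)$ and $v_j$ have norm at most $4\sigma t$.

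By (7) and A3, the vector in parentheses in (16) differs from $B(u(t)-v_j)$ by at most $4\kappa\sigma^2t^{j+1}$. As $\|B^{-1}\|\le1$,
$$\|\tilde a_j-a_j\|\le\sigma t/2+4\kappa\sigma^2t\le\kappa\sigma t .$$

Since $t\le\sigma$, Lemma 2 applies to $v_j$ with $l=j-1$ and $\alpha=t$. It gives
$$f(x+v_j)-f(x)\le\sigma^2t^2\big(\tfrac12\kappa t^2-\tfrac38\mu\big)\le0,$$
because $\kappa t^2\le r\le10^{-10}\mu$. □

## 4. The correcting linesearch

The point $w=x+v(1)$ has a lower function value than $x$. It may, however, lie slightly up the wall of the valley, where the gradient is large. One linesearch corrects this. Define
$$\tau=4\mu+4\sqrt{\kappa\mu\sigma},\qquad s=-(H(w)+\tau I)^{-1}g(w). \tag{17}$$

**Lemma 4.** *The matrix in (17) is positive definite, and*
$$\|g(w+s)\|\le9\mu\sigma,\qquad f(w+\alpha s)\le f(w)+\tfrac12\alpha g(w)^Ts\quad(0\le\alpha\le1). \tag{18}$$

**Proof.** Let $\Gamma=\mu\sigma$, $\omega=\sqrt{\kappa\Gamma}$ and $\delta=\|w-\bar x\|$. By (15) and (6), $\delta\le4\sigma\theta$ and $\kappa\delta^2\le10^{-8}\Gamma$. Therefore
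$$\kappa\delta\le10^{-4}\omega,\qquad \tau\delta\le16\theta\Gamma+4\cdot10^{-4}\Gamma\le0.02\,\Gamma .$$
By (11) and A3, $H(w)\succeq-(2\mu+\kappa\delta)I\succeq-\frac\tau2I$. It follows that
$$\|(H(w)+\tau I)^{-1}\|\le2/\tau,\qquad \|(H(w)+\tau I)^{-1}H(w)\|\le1 .$$

We have $g(w)=g(\bar x)+H(w)(w-\bar x)+\xi$ with $\|\xi\|\le\kappa\delta^2/2$. Hence
$$\tau\|s\|\le\tau\delta+6\Gamma+\kappa\delta^2\le7\Gamma .$$
In particular $\|s\|\le2\sigma$, so A3 applies along the step. Also $\kappa\|s\|\le7\omega^2/\tau\le7\tau/16$. Since $g(w)+H(w)s=-\tau s$, Taylor's theorem gives
$$\|g(w+s)\|\le\tau\|s\|+\tfrac12\kappa\|s\|^2\le9\Gamma$$
and
$$f(w+\alpha s)-f(w)\le\big(\alpha-\tfrac12\alpha^2\big)g(w)^Ts-\tfrac12\tau\alpha^2\|s\|^2+\tfrac16\kappa\alpha^3\|s\|^3\le\tfrac12\alpha g(w)^Ts .\qquad\square$$

## 5. Polynomial curvilinear search (PCS) algorithm

The preceding steps are combined in the following scheme.

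```
Polynomial curvilinear search (PCS) algorithm
Given x_0, ε, κ and m, compute r from (3)
For k = 0, 1, 2, ...
  Select p and μ at x_k as in Section 2.1, or stop
  Compute a search curve v from (8) or (16)
  Curvilinear search:  w = x_k + v(1)
  Compute s from (17)
  Linesearch:          x_{k+1} = w + s
```

With (16), an iteration uses two Hessians, $m+1$ gradients, one extreme eigenpair and at most three Cholesky factorizations.

**Theorem 1.** *Let A1–A3 hold, $0<\varepsilon\le1$ and $m\ge1$. Put $R_0=\max\{1,\|g(x_0)\|/\varepsilon\}$. Algorithm PCS stops after at most*
$$6000\,\frac{\Delta}{\varepsilon r}+\log_2(2+\log_2R_0)$$
*iterations, where $r$ is given by (3). Its final point satisfies*
$$\|g(x)\|\le\varepsilon,\qquad \lambda_{\min}(H(x))\ge-\varepsilon/r .$$
*No search path rises above its starting value, and all evaluations take place in $\mathscr L$.*

**Proof.** The last sentence follows by induction from (15), (18) and Lemma 3. The conditions at the final point are those of the stopping test.

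To count iterations, define
$$D_k=\frac{f(x_k)-f(x_{k+1})}{\varepsilon r},\qquad R_k=\max\Big\{1,\frac{\|g(x_k)\|}{\varepsilon}\Big\},\qquad \Phi_k=\log_2(2+\log_2R_k)\ge1 .$$
Then $\sum_kD_k\le\Sigma:=\Delta/(\varepsilon r)$. By (15) and (18), $\mu\sigma^2\le4\varepsilon rD_k$ and $\|g(x_{k+1})\|\le9\mu\sigma$. Consequently:

- a negative curvature iteration has $D_k>1/4$ and $\|g(x_{k+1})\|\le36\varepsilon D_k$;
- a Newton iteration has $\|g(x_{k+1})\|^2\le648\,\varepsilon^2R_kD_k$.

In both cases $R_{k+1}\le(1+648D_k)R_k$, which implies $\Phi_{k+1}\le\Phi_k+700D_k$.

Call an iteration *long* if $D_k\ge1/2592$, and *short* otherwise. There are at most $2592\Sigma$ long iterations. A short iteration is a Newton iteration with $\|g(x_{k+1})\|\le\varepsilon\sqrt{R_k}/2$. There are two kinds.

If $\|g(x_{k+1})\|>\varepsilon$, then $\Phi_{k+1}\le\Phi_k-1$. This happens at most $\Phi_0-1+700\Sigma$ times.

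Otherwise the algorithm either stops or performs a negative curvature iteration next, which is long. This happens at most $2592\Sigma+1$ times. Adding the three counts proves the bound. □

**Corollary 2.** *If also $m\ge\log(\kappa/\varepsilon)/\log(2/\varepsilon)$, then PCS finds a point with $\|g(x)\|\le\varepsilon$ and $\lambda_{\min}(H(x))\ge-O(\sqrt\varepsilon)$ in*
$$O(\Delta\varepsilon^{-3/2})+\log_2(2+\log_2R_0)$$
*iterations. The implied constants are absolute.*

**Proof.** The condition on $m$ gives $r\ge10^{-5}\sqrt{\varepsilon/2}$. □

In the setting of Proposition 1, suppose that $c(x_0)=0$. Then $\Delta$ and $R_0$ have bounds independent of $W$. The bound on the number of Hessians and factorizations is therefore the same for all weights, however large or unbalanced.

## 6. Lower bounds

An *$m$-direction search* from $x$ to $x^+$ is a continuous path between these points that lies in an affine subspace of dimension at most $m$. This includes every curve $x+\sum_{i=1}^m\phi_i(\alpha)d_i$ with continuous weights vanishing at zero. The curves of [17] have $m=2$. We consider two conditions, where $\beta\in(0,1]$ is fixed.

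**C1.** Along the path, $f\le f(x)$.

**C2.** The endpoint satisfies $f(x^+)\le f(x)-\beta\|g(x)\|^2/\kappa$.

Condition C1 says that the search does not cross a ridge. Condition C2 asks for a fraction of the decrease guaranteed by a steepest descent step.

### 6.1. The test functions

**Lemma 5.** *Let $0<\varepsilon\le1$, $\Delta\ge4\varepsilon$, $\kappa\ge\max\{8,2\Delta\}$ and $\ell=\Delta/(2\varepsilon)$. Let $\gamma$ be an entire vector function, real on $\mathbb R$, with $\|\gamma\|\le1/16$ at all complex points within distance two of $[0,2\ell]$. Define*
$$f(t,z)=h(t)+\frac\kappa4\|z-\gamma(t)\|^2,\qquad h(t)=\Delta\,(1-t/\ell)^2,\qquad x_0=(0,\gamma(0)). \tag{19}$$
*Then A1–A3 hold and $\|g(x_0)\|=4\varepsilon$. Every point with $\|g\|\le\varepsilon$ lies in $\mathscr L$ and has $t>\ell/2$.*

**Proof.** Write $c=z-\gamma(t)$. We have $f(x_0)=\Delta$ and $\min f=0$. On $\mathscr L$, $0\le t\le2\ell$ and $\|c\|\le\sqrt2$. This gives A1.

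Cauchy's estimates give $\|\gamma^{(j)}\|\le j!/16$ within distance one of $[0,2\ell]$. At $(t,z)\in\mathscr L$, take
$$e(y_1,y_2)=\big(y_1,\ y_2+\gamma(t+y_1)-\gamma(t)-\gamma'(t)y_1\big).$$
Then $\|e''\|\le1/8$ and $\phi$ is quadratic, which gives A2.

Within distance one of $\mathscr L$ we have $\|c\|\le2.5$, $\|c'\|\le1.002$, $\|c''\|\le1/8$ and $\|c'''\|\le3/8$. Also $h''\le2$. Thus $\|\nabla^2f\|\le2+0.66\kappa\le\kappa$ and $\|\nabla^3f\|\le0.66\kappa$, which gives A3.

Finally, $g(x_0)=(-4\varepsilon,0)$, and $h'(t)=(1,\gamma'(t))^Tg$ everywhere. If $\|g\|\le\varepsilon$, then $|h'(t)|<2\varepsilon$, that is, $|t-\ell|<\ell/2$. At such a point $f\le\Delta/4+\varepsilon^2/\kappa\le\Delta$. □

### 6.2. The number of searches

We use Bernstein's growth inequality [5]: if a polynomial $P$ of degree at most $d$ satisfies $|P|\le1$ on $[-1,1]$, then $|P(\zeta)|\le(2|\zeta|+1)^d$ for all complex $\zeta$. After an affine change of variable, it gives
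$$\max_I|P|\ge(|I|/8)^d\max_{|\zeta|=1}|P(\zeta)|\qquad\text{for every interval } I\subset[-1,1]. \tag{20}$$

**Theorem 2.** *Let $0<\varepsilon\le1$, $\Delta\ge4\varepsilon$, $m\ge1$ and $\kappa\ge10^{7(m+1)}\max\{1,\Delta\}$. There is a problem in dimension $2m+3$, satisfying A1–A3 and $\|g(x_0)\|=4\varepsilon$, with the following property. Suppose that $N$ successive $m$-direction searches lead from $x_0$ to a point with $\|g\|\le\varepsilon$.*

*(a) If all the paths lie in $\mathscr L$, then*
$$N\ge10^{-4}\,\frac\Delta\varepsilon\Big(\frac\kappa\Delta\Big)^{1/(2m+2)}.$$

*(b) If all the searches satisfy C1 and C2, then*
$$N\ge10^{-6}\,\frac\Delta\varepsilon\Big(\frac{\beta\kappa}\varepsilon\Big)^{1/(2m+1)}.$$

**Proof.** Use (19), where $\gamma$ consists of the two blocks
$$\big((\sin t/100)^i\big)_{i=1}^{m+1}\qquad\text{and}\qquad\big((\cos t/100)^i\big)_{i=1}^{m+1}.$$
Since $|\sin t|,|\cos t|<4$ for $|\operatorname{Im}t|\le2$, Lemma 5 applies.

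Suppose that the first coordinate of an $m$-direction search covers an interval of length $\rho\in(0,1]$. We claim that some point $(t,z)$ of the path, with $t$ in that interval, satisfies
$$\|z-\gamma(t)\|\ge(\rho/1600)^{m+1}. \tag{21}$$
One of the functions $\sin$ and $\cos$ maps the interval onto an interval $I$ of length at least $\rho/2$. Say it is $\sin$; the other case is identical. The projection of the path onto the corresponding block $\mathbb R^{m+1}$ lies in a hyperplane $\{z':\xi^Tz'=\xi_0\}$ with $\|\xi\|=1$. Along the path, therefore,
$$\|z-\gamma(t)\|\ge|P(\sin t)|,\qquad P(\zeta)=\sum_{i=1}^{m+1}\xi_i(\zeta/100)^i-\xi_0 .$$
Parseval's identity gives $\max_{|\zeta|=1}|P|\ge100^{-(m+1)}$, and (20) proves the claim.

Let $x_k=(t_k,z_k)$, $k=0,\dots,N$, be the endpoints of the searches. Put $\rho_k=\max\{0,t_{k+1}-t_k\}$. By Lemma 5,
$$S:=\sum_k\rho_k\ge\Delta/(4\varepsilon).$$

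(a) On $\mathscr L$ we have $\|z-\gamma(t)\|^2\le4\Delta/\kappa$. The hypothesis on $\kappa$ then excludes (21) with $\rho=1$, so every $\rho_k$ is less than one. Applying (21) with $\rho=\rho_k$ gives
$$\rho_k\le1600\,(4\Delta/\kappa)^{1/(2m+2)}.$$
The bound follows by summation.

(b) By C1 the paths lie in $\mathscr L$, so again $\rho_k<1$. Let $E_k=\frac\kappa4\|z_k-\gamma(t_k)\|^2$. Since $\nabla_zf=\frac\kappa2(z-\gamma(t))$, we have $E_k\le\|g(x_k)\|^2/\kappa$. Condition C2 then gives $\sum_{k<N}E_k\le\Delta/\beta$.

As $h'\ge-4\varepsilon$ for $t\ge0$, condition C1 and (21) imply
$$\frac\kappa4\Big(\frac{\rho_k}{1600}\Big)^{2m+2}\le E_k+4\varepsilon\rho_k .$$
Sum over $k$ and apply Hölder's inequality:
$$\frac{\kappa\,S^{2m+2}}{4\cdot1600^{2m+2}N^{2m+1}}\le\frac\Delta\beta+4\varepsilon S\le\frac{8\varepsilon S}\beta .$$
Hence
$$N\ge32^{-1/3}\,1600^{-4/3}\,S\,(\beta\kappa/\varepsilon)^{1/(2m+1)},$$
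which proves (b). □

For fixed $0<\varepsilon\le1$ and $\Delta\ge4\varepsilon$, let $\mathscr F_\kappa$ be the class of problems, in all dimensions, that satisfy A1–A3 and $\|g(x_0)\|\le4$.

**Corollary 3.** *Fix $0<\beta\le1/12$. For all sufficiently large $\kappa$ and all $m\ge1$, consider methods that use $m$-direction searches satisfying C1 and C2. The optimal worst-case number of searches needed to reach $\|g\|\le\varepsilon$ on $\mathscr F_\kappa$ is*
$$\Theta\big(\kappa^{1/(2m+1)}\big).$$
*The constants and the threshold for $\kappa$ depend only on $\varepsilon$, $\Delta$ and $\beta$.*

**Proof.** If the hypothesis of Theorem 2 holds, that theorem gives the lower bound. Otherwise $\kappa^{1/(2m+1)}\le10^5\max\{1,\Delta\}$, and it suffices that (19) requires at least one search.

For the upper bound, by Theorem 1 we only need to check that PCS satisfies C2. Let $\kappa\ge2\Delta$. A step of length $\min\{1,\|g\|/\kappa\}$ along $-g$, together with A1 and A3, shows that $\|g\|^2\le2\kappa\Delta$ on $\mathscr L$. In a Newton iteration, therefore, $\mu=2\|g\|/r=O(\kappa^{5/6})$, uniformly in $m$. In a negative curvature iteration, $\mu\le\kappa$ by A3. For large $\kappa$ we thus have $\mu\le\kappa$ and $\tau\le5\kappa$ in all iterations.

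By (15), the curvilinear search reduces $f$ by at least $\|g\|^2/(2(\kappa+\mu))$ in the Newton case. In the other case the reduction is at least $\mu r^2/4\ge\|g\|^2/(4\mu)$. By (18), the linesearch reduces $f$ by at least $\|g(w)\|^2/(12\kappa)$. □

### 6.3. The number of evaluations

We now drop all conditions on the shape of the steps. A *level-set method* is a deterministic algorithm that may evaluate $f$ anywhere, but obtains $g$ and $H$ only at points of $\mathscr L$. It may jump across ridges and use its entire history. We count the points evaluated, including $x_0$ and the output.

**Theorem 3.** *Let $\kappa\ge8$. If a level-set method reaches $\|g\|\le\varepsilon$ on every problem in $\mathscr F_\kappa$ using at most $T$ points, then $T\ge\frac1{14}\log_{10}\kappa$. Conversely, PCS with (16) and $m=\lceil\log_2(\kappa/\varepsilon)\rceil$ is a level-set method with $T=O(\log\kappa)$, where the constant depends only on $\varepsilon$ and $\Delta$.*

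**Proof.** The upper bound follows from Theorem 1 and Corollary 2.

For the lower bound, use (19) with optimality gap $4\varepsilon$, so that $\ell=2$, and with
$$\gamma(t)=V\bar\gamma(t),\qquad\bar\gamma(t)=\big((t/100)^i\big)_{i=1}^{2T}.$$
Here $V:\mathbb R^{2T}\to\mathbb R^{3T}$ is a linear isometry. Lemma 5 applies for every such $V$, and $x_0=0$.

We construct $V$ during the run, on a growing subspace $U$ that is initially $\{0\}$. Whenever $U$ is enlarged, its new orthonormal basis vectors are mapped to orthonormal vectors orthogonal to the previous range and to every $z$ queried so far. Dimension $3T$ leaves room for this. After the last query, or after $T$ queries, $V$ is completed by the same rule.

When $(t,z)$ is queried, the final vector $V^Tz$ is already determined and lies in the current $U$. The identity
$$\|z-V\bar\gamma(t)\|^2=\|z\|^2-2(V^Tz)^T\bar\gamma(t)+\|\bar\gamma(t)\|^2$$
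therefore determines $f(t,z)$ and its derivatives in $t$ alone. If the point lies in $\mathscr L$, we add $\bar\gamma(t)$ and $\bar\gamma'(t)$ to $U$. This determines the rest of the gradient and Hessian. All answers thus agree with the final function. Moreover, a query in $\mathscr L$ satisfies, before $U$ is enlarged,
$$\operatorname{dist}(\bar\gamma(t),U)\le\|\bar\gamma(t)-V^Tz\|\le\|\gamma(t)-z\|\le4/\sqrt\kappa. \tag{22}$$

Let $t_1=0,t_2,\dots,t_J\in[0,4]$ be the first coordinates of the queries in $\mathscr L$, in order. By Lemma 5 the output is the last of them, and $t_J>1$. In particular $2\le J\le T$.

By Chebyshev's theorem [5], a monic polynomial of degree $J$ has modulus at least $4^{-J}$ somewhere on $[0,1]$. Hence there is $t^*\in(0,1]$ with $\prod_{j\le J}|t^*-t_j|\ge4^{-J}$. Let $k\ge2$ be the first index with $t_k\ge t^*$, and put
$$P(t)=\prod_{j<k}(t-t_j)^2 .$$
All roots of $P$ lie to the left of $t^*$, and each omitted factor $|t^*-t_j|$ is at most four. Therefore
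$$P(t_k)\ge P(t^*)\ge256^{-T}.$$

Since $P(0)=0$ and $\deg P\le2T$, we can write $P=\xi^T\bar\gamma$. Parseval's identity on the circle $|t|=100$ gives $\|\xi\|\le104^{2T}$. The roots of $P$ are double, so $\xi$ is orthogonal to the subspace $U$ available when $t_k$ is queried. From (22),
$$(256\cdot104^2)^{-T}\le4/\sqrt\kappa .$$
As $T\ge2$, this implies $\sqrt\kappa\le10^{7T}$. □

## 7. Conclusions

For descent searches satisfying C1 and C2 in analytic valleys, the number of directions determines the dependence on the steepness: $m$ directions give the exponent $1/(2m+1)$. A curve is therefore provably better than a line, while every fixed number of directions leaves a polynomial dependence on $\kappa$. Logarithmically many directions, computed with one additional factorization, remove that dependence from the iteration count. They do so while preserving descent and the approximate second-order conditions.

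These results are theoretical, and no numerical experiments are reported. The constants have not been optimized, and the algorithm assumes that $\kappa$ and the scales in A2 are known. The increments in (16) serve to count evaluations in exact arithmetic; an implementation should use (8).

We do not claim that the term $\Delta\varepsilon^{-3/2}$ in (2) is optimal for analytic functions. Nor do we determine the evaluation complexity of methods that may use derivatives outside the level set.
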